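# The error floor of sparse superposition codes with rotational invariant coding matrices: a square-root law for binary input channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Fu, Barbier and Hou argued heuristically that sign-quantized sparse superposition codes have no error floor on binary input channels, whatever the spectrum of their rotational invariant coding matrix. Their statement concerns the fraction of wrong sections. We ask how often the whole message is wrong.

For fixed section size, bounded spectrum and finite output alphabet, we determine the ensemble-averaged optimal block error probability up to a factor $1+o(1)$. The hypothesis is that the mean-square error still vanishes when a small fraction of the outputs is withheld. The probability decays as $\exp(-\Theta(\sqrt M))$ in the block length $M$, with an explicit exponent that ignores the spectrum. The spectrum enters only a constant factor, through its variance. A polynomial-time procedure attains this probability from any preliminary estimate that has few wrong sections with high enough probability. If some output is possible under both inputs, no coding matrix improves on the order $\sqrt M$. For Gaussian and row-orthogonal matrices with large enough sections, we verify the hypothesis at every rate below the symmetric capacity.

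## I. Introduction

Sparse superposition (SS) codes were designed for the Gaussian channel, whose capacity they attain [1]. Composed with a quantizer, they also serve on other memoryless channels [2]. Bıyık, Barbier and Dia [3] noticed that binary inputs bring an advantage: zero error is a fixed point of state evolution for every section size. Liu, Fu, Barbier and Hou [4] extended this "vanishing error floor" heuristically to rotational invariant matrices, decoded by generalized vector approximate message passing (GVAMP). They also proposed a spectral criterion that favours flat spectra.

These statements concern the mean-square error per section, which does not see $o(L)$ wrong sections among $L$. The closest rigorous results have the same limitation. The bounds of [5], [6] control the probability that the fraction of wrong sections exceeds a prescribed level, and in [1] an outer code removes the remaining errors. The mean-square error is known for Gaussian matrices and i.i.d. priors, including the binary perceptron [7]. Exact recovery of binary vectors from one-bit data is proved in [8] with a sample size that corresponds here to $M\asymp L\log L$, hence to zero rate. We know of no earlier determination of the block error probability at fixed section size and positive rate.

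We show that a floor is present on a finer scale, and we compute it. Changing one section turns the unquantized codeword by an angle of about $\sqrt{2/L}$, which flips only about $\sqrt M$ bits. Two difficulties separate this observation from a formula. Distant messages must be excluded at every decodable noise level, without knowing the threshold. Moreover, the rows of the matrix are dependent, and this changes the answer by a constant factor.

Result 1 gives a decoder that corrects a small fraction of wrong sections. Result 2 gives the exact floor under the hypothesis stated in the abstract. Result 3 is a converse for arbitrary matrices, and Result 4 verifies the hypothesis for two standard ensembles with large sections.

A *message* $x\in\{0,1\}^N$, $N=LB$, has $L$ sections of size $B\ge2$, each containing exactly one $1$. It is drawn uniformly, and $d(x,x')$ counts the sections in which two messages differ. The word $\operatorname{sign}(Ax)\in\{\pm1\}^M$ is sent through a memoryless channel $W$ with finite output alphabet and transition laws $W_+\ne W_-$. The rate $R=L\ln B/M$, in nats, is at most $\ln2$. We let $L\to\infty$ with $B$ fixed and $M/N\to\alpha\in(0,\infty)$. The *coding matrix* comes from one of two ensembles:

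- **Rotational invariant:** $A=U\Sigma V^\intercal$, with independent Haar orthogonal $U,V$ and deterministic $\Sigma$. The $M$ eigenvalues of $B^{-1}AA^\intercal$ lie in a fixed interval $[0,\Lambda]$, have mean $1$, and have variance tending to $\nu$. We assume $M\neq N$, so that $U,V$ may be taken with determinant $1$. Row-orthogonal matrices have all eigenvalues equal to $1$.
- **Gaussian:** the entries are i.i.d. $\mathcal N(0,1/L)$. Here $\nu=\alpha$, and constants said to depend on $\Lambda$ do not depend on the ensemble's parameters.

Write $\ell(x')$ for the likelihood of $x'$ given the output $y$. We say that $x'$ *beats* $x$ if its likelihood is larger, with ties decided by independent uniform labels. The optimal block error probability $P_{\rm MAP}$, averaged over $A$, $x$ and the noise, is the probability that some message beats $x$. The letters $c,K$ denote positive constants independent of $L$, and estimates hold for large $L$.

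Summing over the outputs that are possible under both inputs, define
$$Z(u):=\sum_y\sqrt{W_+(y)W_-(y)}\,\cos\Big(u\ln\frac{W_+(y)}{W_-(y)}\Big).$$
Then $Z:=Z(0)<1$ is the Bhattacharyya parameter. Set
$$\mu:=\frac M\pi\sqrt{\frac2L}=\frac1\pi\sqrt{\frac{2M\ln B}{R}},\qquad \Omega(\mu):=\int_{\mathbb R}\frac{e^{-\mu(1-Z(u))}}{\pi(1+4u^2)}\,du .$$
The floor will turn out to be
$$\boxed{P_*:=L(B-1)\,\Omega(\mu)\,\exp\Big\{\frac{(1-Z)^2\alpha B}{\pi^2}\,(\nu-\alpha-1)\Big\}.}\tag{1}$$
Since $Z-Ku^2\le Z(u)\le Z$, we have
$$c\mu^{-1/2}e^{-(1-Z)\mu}\le\Omega(\mu)\le\tfrac12e^{-(1-Z)\mu}.\tag{2}$$
Table I evaluates $\Omega$ for the erasure (BEC), symmetric (BSC) and Z (ZC) channels of [4].

| Channel | $Z$ | $\gamma$ | $e^{(1-Z)\mu}\,\Omega(\mu)$ |
|---|---|---|---|
| BEC, $0\le\epsilon<1$ | $\epsilon$ | – | $1/2$ |
| BSC, $0<\epsilon<1/2$ | $2\sqrt{\epsilon(1-\epsilon)}$ | $\ln\frac{1-\epsilon}\epsilon$ | $\sim\coth(\gamma/4)/\sqrt{8\pi Z\mu}$ |
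| ZC, $0<\epsilon<1$ | $\sqrt\epsilon$ | $\ln\frac1\epsilon$ | $\sim\coth(\gamma/4)/\sqrt{8\pi Z\mu}$ |

*Table I. In the last two rows $Z(u)=Z\cos\gamma u$, and we apply Laplace's method at the points $2\pi\mathbb Z/\gamma$.*

## II. A finishing decoder for SS codes

When an estimate $\hat x$ is nearly right, only the coordinates of $A\hat x$ near zero are informative about its errors. We use these coordinates in a gradient step. Restricting to a band around the decision boundary is the localization idea of [9]. Analysing the step uniformly over all current estimates follows the treatment of binary iterative hard thresholding in [10].

As $W_+$ and $W_-$ are linearly independent, there is a function $g$ with $\sum_yW_\pm(y)g(y)=\pm1$. To *round* a vector means to select a largest entry in each section. The constants $H$ and $\delta$ below are fixed in Lemma 2.

> **Algorithm 1: Finishing decoder**
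>
> **Require:** $A$, $y$, a message $\hat x$, an integer $k_0\ge0$.
>
> 1. Set $k\leftarrow\lfloor\delta L\rfloor$.
> 2. While $k>k_0$:
>    - set $r_i\leftarrow g(y_i)\,\mathbf 1\{|[A\hat x]_i|\le H\sqrt{k/L}\}$ for $i\le M$;
>    - set $\hat x\leftarrow\operatorname{round}\big(\hat x+\sqrt{\pi/2}\,\frac LM A^\intercal r\big)$;
>    - set $k\leftarrow\lfloor k/2\rfloor$.
> 3. Return the most likely message within distance $k_0$ of $\hat x$.

**Result 1.** *There are $H$, $\delta>0$ and $k_*$, depending only on $W$ and $\Lambda$, with the following property. Let the input $\hat x$ be any function of $(A,y)$, and put $p:=\mathbb P(d(\hat x,x)>\delta L)$.*

*(a) With $k_0=0$, Algorithm 1 uses $O(\log L)$ matrix-vector products and errs with probability at most $p+e^{-c\sqrt M}$.*

*(b) With $k_0=k_*$, it runs in polynomial time and errs with probability at most $p+(1+o(1))P_*$.*

Part (a) is a rigorous form of the vanishing error floor property, for every bounded spectrum. Whenever a small enough fraction of wrong sections is achievable with high probability, so is exact recovery. We have not optimized the degree of the polynomial in (b).

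## III. Asymptotic analysis by Gaussian comparison

### A. Comparison with independent rows

Most events below involve the action of $A$ on at most three vectors. Let $E$ be a deterministic $N\times r$ matrix with orthonormal columns, $r\le3$, and put
$$G:=\sqrt L\,AE,\qquad Q:=G^\intercal G/M.$$
We use a standard concentration theorem [11]. A 1-Lipschitz function on the sphere $S^{n-1}$, or on $SO(M)\times SO(N)$ with the Hilbert–Schmidt metric and $n=\min(M,N)$, deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$.

**Lemma 1.**

*(a) For $0<t\le1/2$, $\mathbb P(\|Q-I\|>t)\le Ke^{-cMt^2}$, with constants depending only on $\Lambda$.*

*(b) Given an invertible $Q$, any $n\le0.9M$ rows of $G$ have density at most $K$ times that of $n$ independent $\mathcal N(0,Q)$ vectors. Here $K$ is absolute, and only the invariance of $G$ under left rotations is used.*

*(c) $\frac{\sqrt M}2(Q_{22}-Q_{11})$ converges in law to $\mathcal N(0,1+\nu-\alpha)$.*

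*(d) $\mathbb P(\|A\|>K)\le e^{-cM}$. If $\mathbb P(A\in\mathcal A)\ge1/3$ and $t>0$, then $A$ is within operator distance $t$ of $\mathcal A$, except with probability $e^{-c_tM}$.*

*Proof.* For Gaussian matrices, (a), (c) and (d) are classical. For the other ensemble, (d) follows from the concentration theorem. For a unit vector $e$, the quantity $\sqrt{L/M}\,\|Ae\|$ has mean square $1$ and is a $\sqrt{N\Lambda/M}$-Lipschitz function of the uniform vector $V^\intercal e$. Polarization gives (a).

For (c), let $\Delta:=B^{-1}\Sigma^\intercal\Sigma-(M/N)I$, which is traceless. Generate the columns of $V^\intercal E$ by Gram–Schmidt from standard Gaussian vectors $\xi_j$. Then
$$\sqrt M(Q_{jj}-1)=M^{-1/2}\xi_j^\intercal\Delta\xi_j+o_{\mathbb P}(1).$$
These quadratic forms are independent, with variance $2\operatorname{Tr}\Delta^2/M\to2(1+\nu-\alpha)$, and Lindeberg's theorem applies.

Part (b) is the comparison of Diaconis, Eaton and Lauritzen [12]; we recall the proof. Given $Q$, the matrix $GQ^{-1/2}$ is a standard Gaussian matrix conditioned on its Gram matrix being $MI$. The density ratio at a block $X$ of $n$ rows is therefore
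$$w_{M-n}(MI-X^\intercal X)\,/\,w_M(MI),$$
where $w_m$ is the Wishart density with $m$ degrees of freedom. By Stirling's formula, $\sup w_{M-n}$ and $w_M(MI)$ are both of order $M^{-r(r+1)/4}$. ∎

### B. Halving the number of wrong sections

**Lemma 2.** *There are $H,\delta,c,K$, depending only on $W$ and $\Lambda$, such that the following holds for each $1\le k\le\delta L$, except with probability $Ke^{-cM\sqrt{k/L}}$. The round of Algorithm 1 with parameter $k$ maps every message within distance $k$ of $x$ to a message within distance $\lfloor k/2\rfloor$ of $x$.*

*Proof.* Fix $x$, and put $m=\lceil k/2\rceil$, $\sigma=\sqrt{k/L}$ and $h=H\sigma$. Suppose that the round started from $\hat x$ leaves at least $m$ wrong sections. Form $x''$ by copying $m$ of them into $x$, and let $v=x''-x$ and $w=x-\hat x$. The vector being rounded has a nonnegative inner product with $v$, whereas $\langle v,x\rangle=-m$. Hence
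$$\frac1M\sum_i[Av]_i\,r_i\ \ge\ \sqrt{\frac2\pi}\;\frac{\langle v,w\rangle+m}L.\tag{3}$$

We bound the probability of (3) for fixed $\hat x,x''$. Let $E$ span $x,\hat x,x''$, and first replace the rows of $G$ by independent $\mathcal N(0,Q)$ vectors, where $\|Q-I\|\le t\le1/4$. Denote by $(z,e,u)$ the entries of $(A\hat x,Aw,Av)$ in one row, and by $X=u\,g(y)\mathbf 1\{|z|\le h\}$ the corresponding summand.

We have $\|v\|^2,\|w\|^2\le2k$ and $|\langle v,\hat x\rangle|,|\langle w,\hat x\rangle|\le k$. So we can write $e=\beta z+e_0$ and $u=\beta'z+u_0$, with $(e_0,u_0)$ independent of $z$, where
$$\beta,\beta'=O(\sigma(\sigma+t)),\qquad \operatorname{Var}e_0,\ \operatorname{Var}u_0\le3\sigma^2,$$
$$\operatorname{Cov}(u_0,e_0)=\langle v,w\rangle/L+O(\sigma^2(\sigma+t)).$$

The conditional mean of $g(y)$ is $\operatorname{sign}(z+e)$. The term $\beta'z$ contributes $O(\sigma h^2)$ to $\mathbb EX$. If $e_0=0$, the term $u_0$ contributes nothing. Otherwise, Gaussian integration by parts shows that it contributes
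$$2\operatorname{Cov}(u_0,e_0)\int_{-h}^hp_{e_0}((1+\beta)s)\,p_z(s)\,ds,$$
where $p_{e_0}$ and $p_z$ are the densities. On $[-h,h]$ we have $p_z=(2\pi)^{-1/2}(1+O(t+h^2))$. By Chebyshev's inequality, the other factor integrates to $1+O(\sigma+H^{-2})$. Thus, when $H\ge1$ and $H^2\sigma\le1$,
$$\mathbb EX=\sqrt{2/\pi}\,\langle v,w\rangle/L+O\big(\sigma^2(t+H^2\sigma+H^{-2})\big).$$
Choose $H$ large, and $t$ and $\delta$ small, so that the last term is at most $\sigma^2/10$ in modulus. The right side of (3) then exceeds $\mathbb EX$ by at least $\sigma^2/4$.

The variable $X/\sigma$ vanishes outside an event of probability at most $h$, and on that event it is conditionally sub-Gaussian with a constant depending only on $W$. Therefore
$$\mathbb Ee^{\lambda(X-\mathbb EX)/\sigma}\le e^{Kh\lambda^2}\qquad(0\le\lambda\le1).$$
Taking $\lambda=1/(8KH)$, an average over $n$ rows exceeds its mean by $\sigma^2/4$ with probability at most $e^{-cn\sigma}$.

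Now return to the true ensemble. If (3) holds, the same inequality holds for the average over one of the two halves of the rows. By Lemma 1(a,b), (3) has probability at most $Ke^{-cM\sigma}$, where $c$ does not depend on $\delta$. Since $L\ln B\le M\ln 2$, the number of pairs $(\hat x,x'')$ is at most
$$(eLB/k)^{2k}\le\exp\{2M\sigma^2(2+\ln\sigma^{-2})\}.$$
This is below $e^{cM\sigma/2}$ once $\delta$ is small enough. ∎

### C. Competitors at bounded distance

**Lemma 3.** *Each of the following events has probability at most $e^{-1.1(1-Z)\mu}$:*

- *$\ell(x')\ge\ell(x)$, for a given $x'$ at a fixed distance $j\ge2$ from $x$;*
- *$\min\{\ell(x'),\ell(x'')\}\ge\ell(x)$, for given distinct $x',x''$ at distance $1$ from $x$.*

*Proof.* Given $A$, Markov's inequality bounds the two probabilities by
$$\sum_y\sqrt{\ell(x)\ell(x')}\qquad\text{and}\qquad\sum_y\big(\ell(x)\ell(x')\ell(x'')\big)^{1/3}.$$
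Both are products over rows of factors at most $1$. Keep $\lfloor0.9M\rfloor$ rows and apply Lemma 1(a,b) with a small fixed $t$. A Gaussian row separates two vectors with probability equal to their angle divided by $\pi$. For messages at a fixed distance $j$, this is $(1+O(t)+o(1))\sqrt j\,\mu/M$.

In the first product, a separating row contributes $Z$. The exponent is thus at least $(0.9\sqrt2-O(t)-o(1))(1-Z)\mu$.

In the second, the three signs fail to agree with probability equal to half the sum of the pairwise separation probabilities. This is at least $(3/2-O(t)-o(1))\mu/M$. By sign symmetry, such a row contributes on average a factor $Z'$ with
$$1-Z'=\tfrac12\sum_y\big(W_+^{1/3}-W_-^{1/3}\big)\big(W_+^{2/3}-W_-^{2/3}\big)\ge\tfrac89(1-Z).$$
The inequality is Cauchy–Schwarz for the integrals of $s^{-2/3}$ and $s^{-1/3}$ between $W_-(y)$ and $W_+(y)$. Finally, $0.9\cdot\frac32\cdot\frac89=1.2$. ∎

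For nearest neighbours we cannot afford to lose even a constant. We will recover the conditional error probability from its Gaussian averages, which are explicit.

**Lemma 4.** *If $d(x,x')=1$, then $x'$ beats $x$ with probability $(1+o(1))P_*/(L(B-1))$.*

*Proof.* **Reduction to one angle.** Condition on the angle $\vartheta$ between $Ax$ and $Ax'$. By left invariance, their directions are distributed as $o_1$ and $o_1\cos\vartheta+o_2\sin\vartheta$, where $(o_1,o_2)$ is a uniform orthonormal pair. The two directions are exchangeable, so the conditional probability that $x'$ beats $x$ is
$$F(\vartheta)=\tfrac12\,\mathbb E\sum_y\min\{\ell(x),\ell(x')\}.$$
This function is the same for all ensembles. Each coordinate changes sign once as $\vartheta$ runs through $[0,\pi]$. The set of disagreements therefore grows with $\vartheta$, and $F$ is nonincreasing.

**Gaussian averages.** Let $\hat\vartheta$ be the angle between the images, under a Gaussian matrix, of two vectors at angle $\phi$. The rows are independent. Each separates the vectors with probability $\phi/\pi$, equally often in either direction. The Fourier identity
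$$\min(p,q)=\sqrt{pq}\int\frac{2\,(p/q)^{iu}}{\pi(1+4u^2)}\,du\qquad(p,q>0)$$
then gives
$$\bar F(\phi):=\mathbb EF(\hat\vartheta)=\int\frac{\big(1-\frac\phi\pi(1-Z(u))\big)^M}{\pi(1+4u^2)}\,du.\tag{4}$$

Put
$$\phi_s=\sqrt{2/L}\,(1+s/\sqrt M),\qquad b=\lim\frac{(1-Z)\mu}{\sqrt M}=\frac{(1-Z)\sqrt{2\alpha B}}\pi .$$
By (2), the set where $Z(u)<Z-\mu^{-1/2}$ carries a vanishing share of $\Omega(\mu)$. Expanding the logarithm of the numerator in (4) to second order yields, for fixed $s$,
$$\bar F(\phi_s)/\Omega(\mu)\to e^{-bs-b^2/2}.\tag{5}$$
From $1-q\le e^{-q}$ we also get $\bar F(\phi_s)\le e^{K|s|}\Omega(\mu)$ for $-\sqrt M<s\le0$.

In law, $\cot\hat\vartheta=(\chi_M\cot\phi+\xi)/\chi_{M-1}$, with independent chi variables and a standard normal $\xi$. Hence $\mathbb P(\hat\vartheta\le\phi)\ge1/4$ for $\phi\le\pi/2$. By monotonicity, the function $f_M(s):=F(\phi_s)/\Omega(\mu)$ satisfies
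$$f_M(s)\le4e^{K\max(-s,0)}.\tag{6}$$

**Fluctuations of the angle.** In either ensemble, two vectors at angle $\phi$ have images at an angle $\hat\vartheta$ with
$$\tan\hat\vartheta=\frac{\sqrt{\det Q}\,\sin\phi}{Q_{11}\cos\phi+Q_{12}\sin\phi}.$$
Take $\phi=\phi_s$ with $s$ bounded, and define $T$ by $\hat\vartheta=\phi_T$. Then
$$T=s+\tfrac{\sqrt M}2(Q_{22}-Q_{11})+o_{\mathbb P}(1).$$
Moreover, $|T-s|\le K(1+\sqrt M\|Q-I\|)$ when $\|Q-I\|\le1/2$, and $T\ge-\sqrt M$ always. By Lemma 1(a) and (6), the variables $f_M(T)$ are uniformly integrable.

**Identification.** By Helly's theorem, every subsequence of $(f_M)$ has a further subsequence that converges to a monotone function $f$ at its continuity points. In the Gaussian ensemble, $T$ converges in law to $s+\xi$. So (5) gives $\mathbb Ef(s+\xi)=e^{-bs-b^2/2}$ for all real $s$. Uniqueness of the two-sided Laplace transform forces $f(s)=e^{-bs-b^2}$. Thus $f_M$ converges to this function, locally uniformly.

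The angle between $x$ and $x'$ is $\arccos(1-1/L)=\phi_s$ with $s\to0$. By Lemma 1(c),
$$\mathbb Ef_M(T)\to\exp\{b^2(1+\nu-\alpha)/2-b^2\},$$
which is the last factor in (1). ∎

*Proof of Result 1.* Every round has $k\ge k_0+1$. By Lemma 2, the probability that some round fails is at most $KL\,e^{-c\sqrt{k_0+1}\,\mu}$, where $c$ depends only on $W$ and $\Lambda$. This proves (a).

For (b), choose $k_*$ with $c\sqrt{k_*+1}\ge2$. By (2), the failure probability is then $o(P_*)$. If $d(\hat x,x)\le\delta L$ and all rounds succeed, step 3 searches a set that contains $x$ and lies within distance $2k_*$ of it. The $L(B-1)$ nearest neighbours contribute at most $(1+o(1))P_*$ by Lemma 4. The other competitors are polynomially many, and they contribute $o(P_*)$ by Lemma 3. ∎

## IV. The exact error floor for $B<\infty$

Call the code *decodable with margin* if, for some $\eta>0$, the minimum mean-square error per section tends to zero when the last $\lfloor\eta M\rfloor$ outputs are withheld.

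For the BEC, BSC and ZC, this holds at every noise level $\epsilon$ strictly below the threshold at which that error vanishes. Indeed, a noisier channel of the same family is obtained by erasing outputs at random and replacing them by erasures, fair coins or $+1$, respectively. The rows of $A$ are exchangeable, so the erased positions may be placed last.

Call an estimator $\hat x(A,y)\in\mathbb R^N$ *stable* if, for all $K$ and $\varepsilon>0$, there is $t>0$ independent of $L$ such that
$$\|\hat x(A,y)-\hat x(A',y')\|^2\le\varepsilon L$$
whenever $\|A\|\le K$, $\|A-A'\|\le t$, and $y,y'$ differ in at most $tM$ places.

**Result 2.** *In both ensembles, $P_{\rm MAP}\ge(1-o(1))P_*$. Moreover:*

*(a) If the code is decodable with margin, then*
$$P_{\rm MAP}=(1+o(1))P_*=\exp\Big\{-\frac{1-Z}\pi\sqrt{\frac{2M\ln B}R}+O(\ln M)\Big\}.$$

*(b) Suppose that a stable estimator satisfies $\|\hat x-x\|^2\le\delta L/8$ with probability at least $1/2$. Then rounding it and applying Algorithm 1 with $k_0=k_*$ gives block error probability $(1+o(1))P_{\rm MAP}$.*

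The exponent is the same for all spectra, and it stays bounded away from zero as the noise approaches the threshold. For $\alpha<1$, formula (1) is smallest exactly when $\nu=0$. So the flat spectrum preferred in [4] also minimizes the floor, but only by a constant factor. The ratio of the row-orthogonal floor to the Gaussian one is $\exp\{-(1-Z)^2\alpha^2B/\pi^2\}$. This is about $0.77$ for $B=8$, rate $0.6$ bit and the BEC with $\epsilon=0.1$. Even the noiseless channel has a floor, caused by distinct messages with equal codewords.

Part (b) covers GVAMP as stated in [4], with three provisos. The number of iterations is fixed, the scalar parameters are frozen at constants, and the correction made by the output denoiser is clipped at a constant. Started from fixed vectors of norm $O(\sqrt L)$, each step is then Lipschitz in the iterates and in $A$, and a changed output moves one coordinate by a bounded amount. The accuracy required in (b) is what state evolution predicts below the algorithmic threshold. We do not prove that prediction.

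The proof amplifies a constant success probability by isoperimetry. We use the blowing-up lemma [13]: if a set has probability at least $1/4$ under a product of $n$ measures, its Hamming neighbourhood of radius $sn$ has probability at least $1-e^{-c_sn}$ for large $n$.

**Lemma 5.** *Let $A_1,y_1$ be the first $n\ge M/2$ rows and outputs. Let $\mathcal G$ be a set of triples $(A_1,x,y_1)$ of probability at least $1/2$. For each $t>0$, one can choose $A_1'$ as a function of $A_1$ alone so that, except with probability $e^{-cM}$, some $(A_1',x',y')\in\mathcal G$ satisfies*
$$\|A_1-A_1'\|\le t,\qquad d(x,x')\le tL,\qquad \#\{i:y'_i\ne [y_1]_i\}\le tM.$$

*Proof.* Generate each output from its input bit and an independent noise variable $\omega_i$. The matrices for which $\mathcal G$ has conditional probability at least $1/4$ form a set of probability at least $1/3$. Fix a small $s\le t$. By Lemma 1(d), except with exponentially small probability, we can select $A_1'$ within distance $s$ of $A_1$ from a fixed countable dense subset of this set.

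The sections of $x$ and the $\omega_i$ are independent of each other and of $A_1'$. By the blowing-up lemma, except with exponentially small probability, changing at most $sL$ of them produces a triple $(A_1',x',y')\in\mathcal G$. When $\|A\|\le K$, we have $\|A_1'x'-A_1x\|^2\le K'sL$.

Apply Lemma 1(a,b) to the two halves of the rows. For some $\tau=\tau(t)>0$, at most $tM/2$ entries of $Ax$ have modulus below $\tau$, again except with exponentially small probability. The outputs then differ in at most $sL+tM/2+K'sL/\tau^2$ places. This is at most $tM$ for small $s$. ∎

*Proof of Result 2.* For the lower bound, apply Bonferroni's inequality to the events that a nearest neighbour beats $x$. Their probabilities sum to $(1+o(1))P_*$ by Lemma 4. Their pairwise intersections sum to $o(P_*)$ by Lemma 3.

By Result 1(b), it remains in both cases to produce an estimate with $p\le e^{-cM}$.

For (b), apply Lemma 5 with $n=M$ and $\mathcal G=\{\|\hat x-x\|^2\le\delta L/8\}$. For small $t$, stability and the triangle inequality give $\|\hat x-x\|^2\le\delta L/2$, except with probability $e^{-cM}$. Each wrongly rounded section contributes at least $1/2$ to this squared norm, so at most $\delta L$ sections are wrong.

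For (a), we may take $\eta\le1/2$. Let $A_2$ consist of the last $m=\lfloor\eta M\rfloor$ rows and $A_1$ of the others. We build a short list from $A_1$ and select from it with $A_2$.

**Distant messages are separated by $A_2$.** For a fixed unit vector $e$,
$$\mathbb P(\|A_2e\|\le\varepsilon)\le(K\varepsilon)^{cM},$$
with constants independent of $\varepsilon$. For Gaussian matrices this is a chi-square bound. In the other ensemble, at least $M/(2\Lambda)$ eigenvalues of $B^{-1}AA^\intercal$ are at least $1/2$. So $\|A_2e\|$ is at least the product of two factors, each the norm of a projection of a uniform unit vector onto a positive fraction of its coordinates. One factor must be at most $\sqrt\varepsilon$, which gives the bound.

Take $\varepsilon$ small. Use a union bound over the fewer than $B^L$ planes $\operatorname{span}(x,x')$, with a net of $O(1/\varepsilon)$ unit vectors in each. Except with probability $e^{-cM}$, the singular values of $A_2$ on all these planes lie in $[\varepsilon/2,K]$. On this event there is a constant $\vartheta_1>0$ such that $A_2x$ and $A_2x'$ make an angle at least $\vartheta_1$ whenever $d(x,x')>\delta L$.

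**A short list contains $x$.** By hypothesis, some decoder $D(A_1,y_1)$ is within distance $tL$ of $x$ with probability tending to one, for every $t>0$. Apply Lemma 5 to this event. Let $\mathcal L$ consist of all messages within distance $2tL$ of some $D(A_1',y')$, where $y'$ differs from $y_1$ in at most $tM$ places. Then $x\in\mathcal L$, except with probability $e^{-c_tM}$. The list depends only on $(A_1,y_1)$. Its size is at most $e^{\kappa(t)M}$, where $\kappa(t)\to0$ as $t\to0$.

**Selection.** Return the member of $\mathcal L$ that is most likely given the last $m$ outputs. Condition on $x$, $A_1$, $y_1$ and $A_2^\intercal A_2$. This fixes the list and the separation event, and leaves $A_2$ invariant under left rotations. On the separation event, apply the Bhattacharyya bound and Lemma 1(b) to half of the rows of $A_2$. A given distant member is at least as likely as $x$ with probability at most
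$$K\big(1-(1-Z)\vartheta_1/\pi\big)^{\lfloor m/2\rfloor}.$$
Since $\vartheta_1$ does not depend on $t$, a union bound over $\mathcal L$ gives $p\le e^{-cM}$ for small $t$. ∎

## V. No coding matrix removes the floor

Result 2 concerns an average, so one might hope to do much better with a carefully chosen matrix. The next bound rules this out. Let
$$E_W:=\min_P\max\{D(P\|W_+),D(P\|W_-)\}$$
be the Chernoff information, which is finite when $Z>0$. Let $J_1,\dots,J_L$ be independent and uniform on $\{1,\dots,B\}$, and put
$$\bar d:=\frac M{L(B-1)}\,\mathbb E\Big|\sum_{l\le L}(2J_l-B-1)\Big|.$$
Cauchy–Schwarz gives $\bar d\le M/\sqrt L$. The central limit theorem gives $\bar d\sim\mu\sqrt{\pi(B+1)/(3(B-1))}$.

**Result 3.** *Suppose $Z>0$, and set $\operatorname{sign}(0)=1$. For every real $M\times LB$ matrix and every decoder, the block error probability is at least*
$$\tfrac12\exp\big\{-E_W\bar d-K\sqrt{\bar d}\big\},$$
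*where $K$ depends only on $W$.*

Together with Result 2(a) and Markov's inequality, this shows that a typical matrix of a code decodable with margin also has error probability $e^{-\Theta(\sqrt M)}$ when $Z>0$. For the BEC and BSC, $E_W=\ln(1/Z)$. At the same $B$ and rate, no design can then improve the exponent of Result 2(a) by more than the factor
$$\frac{\ln(1/Z)}{1-Z}\sqrt{\frac{\pi(B+1)}{3(B-1)}}.$$
This tends to $\sqrt{\pi/3}<1.03$ for very noisy channels and large sections.

*Proof.* We extend to $B$ symbols the classical argument that majority has the largest total influence among monotone functions [14]. Let $x'$ be a uniform nearest neighbour of $x$.

Fix a row, and order the symbols of each section by their entries in that row. The transmitted bit $f$ is then nondecreasing in each rank $J_l$. As a function of one rank, it satisfies
$$\sum_{j\ne j'}\mathbf 1\{f(j)\ne f(j')\}=\sum_{j<j'}\big(f(j')-f(j)\big)=\sum_j(2j-B-1)f(j).$$
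Consequently,
$$\mathbb P(f(x)\ne f(x'))=\frac1{L(B-1)}\,\mathbb E\Big[f\sum_l(2J_l-B-1)\Big]\le\frac{\bar d}M.$$
The Hamming distance $n$ between the two codewords therefore has mean at most $\bar d$.

Reveal the unordered pair $\{x,x'\}$ to the decoder. Its two members are equally likely a priori, so the error probability is at least $\frac12\mathbb E\sum_y\min\{\ell(x),\ell(x')\}$. The agreeing coordinates sum out.

On the other $n$ coordinates, change measure to $P^{\otimes n}$, where $P$ attains $E_W$. The sum is at least $\mathbb Ee^{\min(S,S')}$, where the log-likelihood ratios $S,S'$ have means at least $-E_Wn$ and variances $O(n)$. By Jensen's inequality, it is at least $e^{-E_Wn-K\sqrt n}$. This function of $n$ is convex and decreasing, so a second application of Jensen's inequality concludes. ∎

## VI. Rates up to capacity for large $B$

Finally, we verify the hypotheses for the two ensembles compared in [4]. Let $\xi\sim\mathcal N(0,1)$, and let $Y$ be the output for the input $\operatorname{sign}\xi$. Put
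$$C:=I(\xi;Y),\qquad g_0(y):=\mathbb E[\xi\mid Y=y],\qquad\theta:=\mathbb Eg_0(Y)^2.$$
Then $C$ is the symmetric capacity, and $\theta/2$ is the large-section algorithmic threshold predicted in [2].

**Result 4.** *Consider Gaussian or row-orthogonal matrices with rate tending to $R>0$.*

*(a) If $R<C$, then for every sufficiently large fixed $B$ the code is decodable with margin. Hence $P_{\rm MAP}=(1+o(1))P_*$.*

*(b) If $R<\theta/2$, then for every sufficiently large fixed $B$, rounding $A^\intercal g_0(y)$ and applying Algorithm 1 with $k_0=k_*$ attains $(1+o(1))P_{\rm MAP}$ in polynomial time.*

*Proof.* The first estimates use the subset method of [1], with the threshold tests of [15]. The essential point is that $\delta$ does not depend on $B$, whereas $2^L=e^{MR\ln2/\ln B}$.

Every event in the union bounds below involves $A$ through at most three orthogonal directions. For large $B$, a row-orthogonal matrix consists of at most half the rows of a scaled Haar matrix. By Lemma 1(b), applied to that Haar matrix, each event has at most $K$ times its Gaussian probability. So we compute in the Gaussian ensemble. For a set $S$ of $k$ sections, $x_S$ denotes $x$ with all other sections set to zero.

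(a) Deleting a small fraction of the rows gives the same ensemble at a rate still below $C$. By Result 1(a), it therefore suffices to show that, at any rate $R<C$, one can get within distance $\delta L$ of $x$ with high probability. Define
$$p_k(y\mid s):=\mathbb EW_{\operatorname{sign}(s+\sqrt{k/L}\,\xi)}(y),\qquad \imath_S(x'):=\ln\frac{\ell(x')}{\prod_ip_k(y_i\mid[Ax'_{S^c}]_i)}.$$
With $t=\delta(C-R)/2$, return any message that satisfies $\imath_S\ge M(kC/L-t)$ for all $S$ of size $k\ge\delta L$.

For the true message, $\imath_S$ is a sum of $M$ i.i.d. terms. Their mean is $I(\xi_1,\dots,\xi_k;Y\mid\xi_{k+1},\dots,\xi_L)$, where the $\xi_l$ are the independent contributions of the sections. This is the sum of the first $k$ quantities $I(\xi_j;Y\mid\xi_{j+1},\dots,\xi_L)$. These are nonincreasing in $j$, and all $L$ of them sum to $C$. The mean is therefore at least $kC/L$.

Each term is bounded below by a channel constant, and its exponential has mean at most the size of the output alphabet. So the true message fails a given test with probability at most $e^{-ct^2M}$, uniformly in $k$ and $B$.

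If $x'$ differs from $x$ exactly on $S$, then $Ax'_S$ is independent of $(Ax_{S^c},y)$. Hence $\mathbb Ee^{\imath_S(x')}=1$, and Markov's inequality applies. There are at most $B^k$ such messages. The total failure probability is at most
$$2^L\big(e^{-ct^2M}+e^{-M(\delta(C-R)-t-o(1))}\big),$$
which vanishes for large $B$.

(b) Put $k=\lceil\delta L\rceil$. If rounding gets $k$ sections wrong, then there are a set $S$ of size $k$ and a message $x'$ differing from $x$ throughout $S$ with
$$\langle Ax'_S,g_0(y)\rangle\ge\langle Ax_S,g_0(y)\rangle.$$
The right side is a sum of $M$ i.i.d. sub-Gaussian terms of mean $\theta k/L$. Fix a small $t>0$. Except with probability $2^Le^{-cM}$, where $c$ does not depend on $B$, it is at least $(1-t)\theta Mk/L$ for all $S$, and $\|g_0(y)\|^2\le(1+t)\theta M$.

Given $y$, the left side is centred Gaussian with variance $\|g_0(y)\|^2k/L$. A union bound over $S$ and $x'_S$ adds at most
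$$2^L\exp\Big\{\frac{Mk}L\Big(R+o(1)-\frac{(1-t)^2}{1+t}\,\frac\theta2\Big)\Big\}.$$
For small $t$ and large $B$, we obtain $p\le e^{-cM}$. Result 1(b) and the lower bound in Result 2 finish the proof. ∎

## References

[1] A. Joseph and A. R. Barron, "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, 2012.

[2] J. Barbier, M. Dia and N. Macris, "Universal sparse superposition codes with spatial coupling and GAMP decoding," *IEEE Trans. Inf. Theory*, 2019.

[3] E. Bıyık, J. Barbier and M. Dia, "Generalized approximate message-passing decoder for universal sparse superposition codes," *ISIT*, 2017.

[4] Y. Liu, T. Fu, J. Barbier and T. Hou, "Sparse superposition codes with rotational invariant coding matrices for memoryless channels," arXiv:2205.08980.

[5] C. Rush and R. Venkataramanan, "The error probability of sparse superposition codes with approximate message passing decoding," *IEEE Trans. Inf. Theory*, 2019.

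[6] Y. Liu, Y. Xu and T. Hou, "The error probability of spatially coupled sparse regression codes over memoryless channels," arXiv:2409.05745.

[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *PNAS*, 2019.

[8] A. Mazumdar and N. Sangwan, "Exact recovery of sparse binary vectors from generalized linear measurements," arXiv:2502.16008.

[9] P. Awasthi, M.-F. Balcan and P. M. Long, "The power of localization for efficiently learning linear separators with noise," *J. ACM*, 2017.

[10] N. Matsumoto and A. Mazumdar, "Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing," *FOCS*, 2022.

[11] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[12] P. Diaconis, M. Eaton and S. Lauritzen, "Finite de Finetti theorems in linear models and multivariate analysis," *Scand. J. Statist.*, 1992.

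[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[14] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[15] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: an information-theoretic framework," *IEEE Trans. Inf. Theory*, 2017.
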